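\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb P}

\title{Equilibrium Statistics and Stability in Gaussian Two-Population Two-Strategy Games:\\ A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random evolutionary games quantify how often an equilibrium is present and how often it attracts. For two populations with two strategies each and pairwise interactions within and between them, Song, Duong, and Han determined both probabilities for all nine equilibrium candidates of the replicator dynamics, assuming that either the payoffs or the replicator coefficients are independent standard Gaussians. Their proof treats vertices, edges, and the interior separately, using Gaussian probability calculations and the Kac--Rice formula. We give a short, self-contained proof of their full theorem in which no integral, density, or eigenvalue formula is computed. One sign-change argument settles stability for every candidate in both models. The existence probabilities follow from a count of signed permutations and from the fact that an isotropic random plane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$. The key step applies this fact to the cross product of the two normalised coefficient vectors.
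\end{abstract}

\begin{IEEEkeywords}
Evolutionary game theory, random payoffs, replicator dynamics, equilibrium stability, rotational invariance.
\end{IEEEkeywords}

\section{Introduction}

Evolutionary games with several populations model the adaptation of groups that play different roles~\cite{taylor}. When the payoffs are unknown, it is natural to draw them at random and ask how likely each outcome is~\cite{gokhale,han,duong}. Song, Duong, and Han~\cite{song} recently answered this question for the equilibria of two-population two-strategy games under two Gaussian sampling models. Their main theorem gives the probability that each of nine candidates exists, and the probability that it exists and is stable. As outlined in~\cite{song}, the proof starts from a list of Jacobian eigenvalues, evaluates the vertex and edge events from their joint Gaussian laws, and uses the Kac--Rice formula for interior existence. Interior stability is obtained by changing the signs of the two equations. We know of no other proof. Our comparison is with this outline, since the Supplementary Material of~\cite{song} was not available to us.

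Earlier work suggests that such probabilities have geometric explanations. Sheppard~\cite{sheppard} expressed the probability that two centred, jointly Gaussian variables differ in sign as an angle. Edelman and Kostlan~\cite{edelman} wrote a Gaussian random function as the inner product of a standard Gaussian vector with a fixed curve, and counted its zeros by spherical length. Rotational invariance also gives the solution of a Gaussian linear system a multivariate Cauchy law; see Feinberg~\cite{feinberg}, who extends a result of Girko. Counting sign patterns yields Wendel's theorem~\cite{wendel} and the probability that a random linear system has a positive solution~\cite{morrison}. Sign changes likewise show that a planar linear differential system with independent standard Gaussian entries is stable with probability $1/4$~\cite{cima}. We borrow from each of these ideas.

However, both the Kac--Rice formula and the Cauchy law describe the interior equilibrium by a density, which must still be integrated over the state square. A separate calculation for each type of candidate also leaves unexplained why the conditional stability probability is $1/4$ in every case.

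We avoid both calculations. The sign changes that~\cite{song} uses in the interior work at all nine candidates at once. For existence, centring the frequencies puts the two sampling models in a common form. The interior candidate is then represented by a cross product, which inherits rotational invariance from its factors. Its existence probability follows from a finite count in one model, and from the angle formula already used for the edges in the other.

The theorem is due to~\cite{song}. Our contribution is the proof, which simplifies theirs in three ways:
\begin{enumerate}
\item One stability argument covers all candidates in both models, and one test game replaces the list of eigenvalues.
\item Each edge probability is read off from the angle between two explicit vectors.
\item The Kac--Rice formula and its integrals are replaced by the count $4/48$ and by the sign identity~\eqref{eq:indicator}.
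\end{enumerate}

Section~\ref{sec:model} sets up the models and their common form. Section~\ref{sec:results} states and proves the theorem, and Section~\ref{sec:conclusion} closes the paper.

\section{Models and Methods}
\label{sec:model}

\subsection{Two-population two-strategy games}

We keep the notation of~\cite{song}. Population 1 plays strategies $s_1,s_2$ with frequencies $x,1-x$, and population 2 plays $s_3,s_4$ with frequencies $y,1-y$. Strategy $s_r$ earns
\[
\pi_r=\beta_{r1}x+\beta_{r2}(1-x)+\beta_{r3}y+\beta_{r4}(1-y).
\]
The payoff differences are the affine functions
\begin{align*}
f_1&=\pi_1-\pi_2=a_1x+a_2y+a_3,\\
f_2&=\pi_3-\pi_4=b_1x+b_2y+b_3,
\end{align*}
and the replicator dynamics on $[0,1]^2$ is
\begin{equation}
\label{eq:system}
\dot x=x(1-x)f_1,\qquad \dot y=y(1-y)f_2.
\end{equation}
At an equilibrium, one factor on each right-hand side vanishes. This gives nine linear systems, whose solutions are the \emph{candidates}:
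\[
\begin{array}{c|ccc}
 & y=0 & y=1 & f_2=0\\ \hline
x=0 & A_1 & A_2 & A_5\\
x=1 & A_3 & A_4 & A_6\\
f_1=0 & A_7 & A_8 & A_9
\end{array}
\]
Candidate $A_i$ \emph{exists} (event $E_i$) if each coordinate not prescribed to be $0$ or $1$ lies in $(0,1)$. In particular, the vertices $A_1,\ldots,A_4$ always exist. The candidate is \emph{stable} (event $S_i$) if it is locally asymptotically stable relative to $[0,1]^2$.

We use the linearisation principle~\cite[Ch.~9]{hirsch}: an equilibrium of a $C^1$ vector field on $\mathbb R^2$ is asymptotically stable if both Jacobian eigenvalues have negative real part, and unstable if one has positive real part.

\subsection{Random payoffs}

Under \emph{coefficient sampling}, the six coefficients $a_j,b_j$ are independent $\mathcal N(0,1)$ variables. Under \emph{payoff sampling}, the sixteen entries $\beta_{rs}$ are. In both models,
\begin{equation}
\label{eq:form}
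f_1=\xi\cdot v(x,y),\qquad f_2=\eta\cdot v(x,y),
\end{equation}
where $\xi,\eta$ are independent standard Gaussian vectors in $\mathbb R^3$ and
\[
v(x,y)=
\begin{cases}
(x,\;y,\;1) & \text{(coefficients)},\\
(2x-1,\;2y-1,\;\sqrt2) & \text{(payoffs)}.
\end{cases}
\]
The first case is the definition. For the second, put $d_s=\beta_{1s}-\beta_{2s}$, so that
\begin{equation}
\label{eq:centre}
\begin{aligned}
f_1={}&\frac{d_1-d_2}{2}\,(2x-1)+\frac{d_3-d_4}{2}\,(2y-1)\\
&+\frac{d_1+d_2+d_3+d_4}{2\sqrt2}\,\sqrt2 .
\end{aligned}
\end{equation}
The $d_s$ are independent $\mathcal N(0,2)$ variables, so the three fractions are jointly Gaussian, uncorrelated, and of variance one. They form $\xi$, and rows 3 and 4 of $(\beta_{rs})$ give $\eta$ in the same way. Since the components of $v$ form a basis of the affine functions, the six coefficients have a joint density in both models.

\section{Two-population analytical results}
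\label{sec:results}

\subsection{Generic games}

We need two elementary lemmas. The first excludes degenerate games and checks that linearisation remains valid relative to the square.

\begin{lemma}
\label{lem:generic}
Under either sampling model, almost surely each of the nine linear systems has a unique solution, at which the Jacobian $J$ of~\eqref{eq:system} has nonzero determinant and trace. In that case, an existing candidate is stable if and only if $\det J>0$ and $\tr J<0$.
\end{lemma}

\begin{proof}
The determinant of each linear system is a polynomial in the six coefficients, and by Cramer's rule $\det J$ and $\tr J$ are rational functions of them. A nonzero polynomial vanishes only on a null set, so one game with the stated properties suffices. Take $f_1=2x-1$ and $f_2=3(2y-1)$. The candidates are the points of $\{0,\frac12,1\}^2$, where $J$ is diagonal with $J_{11}\in\{-1,\frac12\}$ and $J_{22}\in\{-3,\frac32\}$. No determinant or trace vanishes.

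If $\det J>0>\tr J$, both eigenvalues have negative real part; otherwise one has positive real part. Linearisation therefore gives the criterion, provided that instability at a boundary candidate $(x^*,y^*)$ can be seen within the square. There $J$ is triangular, so in the unstable case a diagonal entry is positive, say $J_{11}$. If $x^*\in\{0,1\}$, then $\dot x=(x-x^*)h(x,y)$ with $h$ continuous and $h(x^*,y^*)=J_{11}$. If not, then $y^*\in\{0,1\}$ and such a factorisation holds along the invariant edge $y=y^*$. Either way, there are orbits in the square, starting arbitrarily close to the candidate, on which $|x-x^*|$ grows exponentially until they leave a fixed neighbourhood.
\end{proof}

Call a random vector $g\in\mathbb R^3$ \emph{isotropic} if $g_3\ne0$ almost surely and $Rg$ has the law of $g$ for every orthogonal matrix $R$. Standard Gaussian vectors are isotropic. The second lemma is the classical angle formula~\cite{sheppard,edelman}.

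\begin{lemma}
\label{lem:angle}
Let $g$ be isotropic. For each fixed $p\neq0$, almost surely $g\cdot p\ne0$. If $p$ and $q$ make an angle $\theta\in(0,\pi)$, then $g\cdot p$ and $g\cdot q$ have opposite signs with probability $\theta/\pi$.
\end{lemma}

\begin{proof}
The variable $g\cdot p$ has the law of $|p|\,g_3$, which gives the first claim. The projection of $g$ onto the plane spanned by $p,q$ is thus nonzero. Its law is rotation invariant, so its direction is uniform on the circle. The signs differ on two opposite arcs, each of length $\theta$.
\end{proof}

We can now state the result of Song, Duong, and Han in full.

\begin{theorem}[{\cite[Theorem~1]{song}}]
\label{thm:main}
The candidates of~\eqref{eq:system} have the following probabilities.
\begin{enumerate}
\item[(1)] Under coefficient sampling,
\[
\begin{array}{c|cc}
 & \PP(E_i) & \PP(E_i\cap S_i)\\ \hline
A_1,\ldots,A_4 & 1 & 1/4\\
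A_5,\,A_7 & 1/4 & 1/16\\
A_6,\,A_8 & p_{\mathrm{edge}} & p_{\mathrm{edge}}/4\\
A_9 & 1/12 & 1/48
\end{array}
\]
where $p_{\mathrm{edge}}=\frac1\pi\arctan\frac1{\sqrt2}\approx0.1959$.
\item[(2)] Under payoff sampling,
\[
\begin{array}{c|cc}
 & \PP(E_i) & \PP(E_i\cap S_i)\\ \hline
A_1,\ldots,A_4 & 1 & 1/4\\
A_5,\ldots,A_8 & 1/3 & 1/12\\
A_9 & p_{\mathrm{int}} & p_{\mathrm{int}}/4
\end{array}
\]
where
\[
p_{\mathrm{int}}=\frac{2\arctan\sqrt2-\arctan(2\sqrt2)}{\pi}\approx0.21635.
\]
\end{enumerate}
\end{theorem}

\textbf{Idea of proof:}
An existing candidate is stable in exactly one of the four games $(\pm f_1,\pm f_2)$, so only the existence probabilities need to be found. An edge candidate exists when an affine function changes sign along its edge, and Lemma~\ref{lem:angle} applies to $\xi$ or $\eta$. At the interior candidate, $v$ is parallel to $\xi\times\eta$, which is again isotropic. The next three subsections give the complete proof.

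\subsection{Stability of all candidates}
\label{sec:stability}

The four games $(\pm f_1,\pm f_2)$ have the same law, so almost surely Lemma~\ref{lem:generic} applies to all of them. They share their candidates, and their Jacobians at $A_i$ differ only in the signs of the two rows. Exactly two of these Jacobians have positive determinant. Those two are negatives of each other, so exactly one of them has negative trace. Hence, when $A_i$ exists, it is stable in exactly one of the four games. Taking expectations gives
\begin{equation}
\label{eq:quarter}
4\,\PP(E_i\cap S_i)=\PP(E_i),\qquad i=1,\ldots,9.
\end{equation}

\subsection{Existence on the edges}
\label{sec:edges}

An edge candidate exists exactly when the relevant affine function, $f_1$ or $f_2$, has opposite signs at the endpoints $P,Q$ of its edge. By~\eqref{eq:form} and Lemma~\ref{lem:angle}, this has probability $\theta/\pi$, where $\theta$ is the angle between $v(P)$ and $v(Q)$.

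Under coefficient sampling, the vectors for $A_5$ are $(0,0,1)$ and $(0,1,1)$, so $\theta=\pi/4$. For $A_6$ they are $(1,0,1)$ and $(1,1,1)$, so $\tan\theta=1/\sqrt2$. Interchanging $x$ and $y$ gives $A_7$ and $A_8$.

Under payoff sampling, the corner vectors $(\pm1,\pm1,\sqrt2)$ have length $2$, and adjacent ones have inner product $2$. Thus $\theta=\pi/3$ on every edge.

\subsection{Existence in the interior}
\label{sec:interior}

Let $w=\xi\times\eta$. Its third component is a nonzero constant times $a_1b_2-a_2b_1$, so $w_3\ne0$ almost surely by Lemma~\ref{lem:generic}. For orthogonal $R$,
\begin{equation}
\label{eq:cross}
Rw=\bigl((\det R)R\xi\bigr)\times(R\eta),
\end{equation}
and the pair of factors has the law of $(\xi,\eta)$. Hence $w$ is isotropic. By~\eqref{eq:form}, $v(A_9)$ is orthogonal to $\xi$ and $\eta$, so it is a multiple of $w$.

\emph{Coefficient sampling.}
Here $A_9=(w_1/w_3,\,w_2/w_3)$. It exists exactly when $w_1,w_2,w_3$ have the same sign and $w_3$ is the largest in absolute value. By Lemma~\ref{lem:angle}, the $|w_j|$ are almost surely nonzero and distinct. Exactly $4$ of the $48$ signed permutations of $w$ then satisfy the condition: there are two choices of common sign and two orders for the smaller entries. All $48$ have the same law, so
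\[
\PP(E_9)=\frac4{48}=\frac1{12}.
\]

\emph{Payoff sampling.}
Here $(2x-1,\,2y-1)=\sqrt2\,(w_1,w_2)/w_3$ at $A_9$. So $A_9$ exists exactly when $\sqrt2\,|w_j|<|w_3|$ for $j=1,2$; equality has probability zero by Lemma~\ref{lem:angle}. For real $s,t$ with $|s|\ne|t|$,
\[
\tfrac12\bigl[\sgn(t+s)+\sgn(t-s)\bigr]=\sgn(t)\,\mathbf 1_{\{|s|<|t|\}}.
\]
Take $t=w_3$ and multiply the two instances $s=\sqrt2\,w_1$ and $s=\sqrt2\,w_2$. Almost surely,
\begin{equation}
\label{eq:indicator}
\mathbf 1_{E_9}=\frac14\sum_{p,q}\sgn(w\cdot p)\,\sgn(w\cdot q),
\end{equation}
where $p=(\pm\sqrt2,0,1)$ and $q=(0,\pm\sqrt2,1)$. Each of the four pairs makes the angle $\theta=\arccos\frac13$. By Lemma~\ref{lem:angle}, each product of signs has mean $1-2\theta/\pi$, and therefore
\[
\PP(E_9)=\frac{(\pi-\theta)-\theta}{\pi}.
\]
This equals $p_{\mathrm{int}}$, because $\theta=\arctan(2\sqrt2)$, while $\cos(2\arctan\sqrt2)=-\frac13$ gives $\pi-\theta=2\arctan\sqrt2$. Together with~\eqref{eq:quarter}, this completes the proof of Theorem~\ref{thm:main}.\qed

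\subsection{Two by-products}

Some values do not depend on Gaussianity. Suppose that the six coefficients are independent with a common even density. Lemma~\ref{lem:generic} and Section~\ref{sec:stability} use only a joint density and invariance under sign changes, and the count $4/48$ uses~\eqref{eq:cross} only for signed permutation matrices. Thus~\eqref{eq:quarter} and the interior values $1/12$ and $1/48$ still hold.

The argument also applies on the faces of the cube for three populations under Gaussian payoff sampling. In that model, \eqref{eq:centre} has a third centred term, and its constant term has variance $3$. On a face, one centred frequency equals $\pm1$, which raises the variance of the constant term to $4$. The payoff differences of the two free populations then have the form~\eqref{eq:form} with $v=(2x-1,2y-1,2)$. Replacing $\sqrt2$ by $2$ in the vectors of Sections~\ref{sec:edges} and~\ref{sec:interior} gives the edge and face existence probabilities
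\[
\frac1\pi\arccos\frac23\approx0.2677,\qquad
1-\frac2\pi\arccos\frac15\approx0.1282,
\]
which are the values $p_1$ and $p_2$ of~\cite{song}.

\section{Conclusion}
\label{sec:conclusion}

For two-population two-strategy games under either Gaussian sampling model, every probability in Theorem~\ref{thm:main} follows from symmetry. The two models differ only in the map $v$ that places the state square in $\mathbb R^3$. This map determines the existence probabilities but does not enter the stability argument, which explains why the factor $1/4$ is common to all cases. That argument relies on the trace--determinant criterion for $2\times2$ matrices. It does not give the three-population interior-stability probability, which was left open in~\cite{song}.

\end{document}
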